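\documentclass[letterpaper]{article}
\usepackage{amsmath,amssymb,amsthm,mathtools,fullpage}
\usepackage[colorlinks=true]{hyperref}
\newtheorem{thm}{Theorem}[section]
\newtheorem*{thm*}{Theorem}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{cor}[thm]{Corollary}
\theoremstyle{definition}
\newtheorem{dfn}[thm]{Definition}
\theoremstyle{remark}
\newtheorem{rmk}[thm]{Remark}
\numberwithin{equation}{section}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\spec}{spec}
\DeclareMathOperator{\re}{Re}
\DeclarePairedDelimiter{\abs}{\lvert}{\rvert}
\DeclarePairedDelimiter{\norm}{\lVert}{\rVert}
\newcommand{\ot}{\otimes}
\newcommand{\EE}{\mathbb E}
\newcommand{\HH}{\mathcal H}
\newcommand{\cB}{\mathcal B}
\newcommand{\cC}{\mathcal C}
\newcommand{\cE}{\mathcal E}
\newcommand{\cF}{\mathcal F}
\newcommand{\cI}{\mathcal I}
\newcommand{\cJ}{\mathcal J}
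\newcommand{\cK}{\mathcal K}
\newcommand{\cR}{\mathcal R}
\newcommand{\cZ}{\mathcal Z}
\newcommand{\eps}{\varepsilon}
\newcommand{\ket}[1]{\lvert#1\rangle}
\newcommand{\bra}[1]{\langle#1\rvert}
\newcommand{\kb}[2]{\lvert#1\rangle\langle#2\rvert}
\newcommand{\ip}[2]{\langle#1,#2\rangle}
\newcommand{\rel}{\mathrel{\triangleleft}}

\begin{document}
\title{Superpositions of Entanglement Wedges in Random Tensor Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Entanglement wedge reconstruction in a random tensor network is well understood when the background state has a minimal cut in the one-shot sense. Many states have none.
We prove that, on a fixed set of vertices, every sequence of pure background states is asymptotically (along an ultrafilter) a superposition of orthogonal states that do have one, with ties resolved in favor of the smallest cut.
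The decomposition is unique and linear in the state, so the entanglement wedge is a projection-valued measure on the limiting Hilbert space.
A boundary region can measure its wedge and then undo the tensors inside it.
A qubit placed at a bulk vertex can be recovered from the region if and only if the vertex lies in the wedge with probability one.
These results need no assumption on the states or on the finite local dimensions.
If the network is connected and its link spectra are spread out, ties are negligible whatever the bulk state.
On code subspaces of bounded dimension the network is then a direct sum over cuts, up to local isometries and an error that is uniformly small in the local dimensions.
The error bounds come from compactness and are not explicit.
\end{abstract}
\tableofcontents

\section{Introduction}
In holography, a boundary region encodes the bulk region bounded by its minimal surface, called its entanglement wedge \cite{JLMS16,DHW16,Har17}.
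Random tensor networks \cite{HNQ16} give a model in which this can be made precise.
One starts from a \emph{background state} $\phi$ on a set of vertices $V=V_b\sqcup V_\partial$ and projects each bulk vertex $x\in V_b$ onto an independent random vector.
The background state describes both the geometry, through entangled link states on the edges of a graph, and the bulk matter.
The candidate wedges of a region $A\subseteq V_\partial$ are the \emph{cuts} $\Gamma\subseteq V$ with $\Gamma\cap V_\partial=A$.

Cheng, Lancien, Penington, Walter and Witteveen \cite{CLPWW22} studied this model beyond maximally entangled links.
They showed that if one cut $\Gamma$ is better than its competitors, as measured by one-shot conditional entropies, then $A$ can recover $\Gamma$ and its complement $\bar A$ can recover $\Gamma^c$.
They also treated products of link states with exactly two competing cuts.
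There they split the background state into two pieces, each with a minimal cut of its own.

A general state has no one-shot minimal cut.
Akers and Penington \cite{AP21} showed that the quantum extremal surface prescription can then fail at leading order, and they explained this by different parts of the wavefunction having different wedges.
We ask whether this explanation is always correct.
\emph{Is every background state a superposition of states with definite entanglement wedges? If so, what exactly can a boundary region reconstruct?}

The difficulty is that one cannot simply measure the entropies of all cuts and select the smallest.
Entropy is not linear in the state, and the modular Hamiltonians of overlapping regions need not commute.
The analysis in \cite{CLPWW22} was restricted to link states because it required simultaneous smoothing of overlapping marginals, and the general simultaneous smoothing conjecture has since been disproved \cite{Col26}.

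Nevertheless, the answer is yes.
We fix the vertex set and consider arbitrary sequences of states in arbitrary dimensions.
Limits are taken along an ultrafilter, which for any given sequence amounts to passing to a subsequence.
Our first main result combines Theorems~\ref{thm:wedge} and~\ref{thm:recovery}.

\begin{thm*}[Informal]
Every sequence of pure background states has an asymptotically unique decomposition $\phi=\sum_\Gamma\Pi_\Gamma\phi$ in which $\Gamma$ is the smallest one-shot minimal cut of $\Pi_\Gamma\phi$.
In the limit, the maps $\Pi_\Gamma$ are mutually orthogonal linear projections.
An isometry on $A$ measures $\Gamma$ coherently and undoes the random tensors in $\Gamma$, with vanishing error.
\end{thm*}

In particular, every state determines a random wedge, with law $p(\Gamma)=\norm{\Pi_\Gamma\phi}^2$.
Our second main result, Theorem~\ref{thm:probe}, shows that this law determines the reconstructible region.

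\begin{thm*}[Informal]
For any sequence of background states, a qubit attached to a bulk vertex $x$ can be recovered from $A$ with vanishing error if and only if $x$ lies in the wedge with probability one.
Otherwise not even a classical bit at $x$ can be recovered with vanishing error.
\end{thm*}

Corollary~\ref{cor:code} extends this to code subspaces of any dimension.
The resulting region contains the max-entanglement wedge of \cite{AP21} and can be strictly larger.

The wedges of $A$ and $\bar A$ need not cover the bulk, because cuts can be tied.
Our third main result, Theorem~\ref{thm:links}, shows that nontrivial links remove this obstruction.

\begin{thm*}[Informal]
Fix the number of bulk vertices and the dimension of a code subspace of otherwise arbitrary bulk states.
If the graph is connected and the link spectra are sufficiently spread out, then there are projections $\Pi_\Gamma$ and isometries $V_A$, $V_{\bar A}$ such that the network map $W$ satisfies
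\[
(V_A\ot V_{\bar A})\,W\phi\approx\bigoplus_\Gamma\Pi_\Gamma\phi\ \in\ \bigoplus_\Gamma\HH_\Gamma\ot\HH_{\Gamma^c}
\]
on the code subspace. The spread needed for a given error does not depend on the local dimensions or on the bulk states.
\end{thm*}

This statement involves no limit.
It determines the reduced state on $A$ up to an isometry, for any number of competing cuts.
It also shows that the channel from bulk qubits to $A$ is an erasure channel in which the surviving set has law $p$ (Corollary~\ref{cor:erasure}).

The proof never compares two cuts that cross.
For two nested cuts, the duality of min- and max-entropy splits the space of states orthogonally according to which cut is better.
We prove that certain of these splittings commute.
Data processing supplies a form of submodularity, and an induction over the lattice of cuts then produces the minimizer.

We mention some further earlier work.
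Superpositions of wedges have been analyzed in a basis of fixed-area states \cite{MWW20,AP21,PR24}, and this extends to bulk matter whose entropies can be treated as commuting operators \cite{DKR24}.
Superpositions of prescribed geometries were studied in \cite{ADS17,QYY17}.
In those settings the branches are given in advance, whereas here they have to be constructed.
The relation between reconstruction and one-shot minimality of a single cut is developed in \cite{AP22,ALPW24}.
Our decoupling estimate uses the expansion into mean-zero terms of \cite{CW23,CGB23}, which avoids simultaneous smoothing once a cut is given.
Ultraproducts were applied to random tensor networks without bulk legs in \cite{SHRZ26}.

Section~\ref{sec:rtn} introduces the model.
Sections~\ref{sec:nested} and~\ref{sec:many} construct the decomposition and involve no randomness.
Section~\ref{sec:recovery} treats recovery, and Section~\ref{sec:links} treats nontrivial links.
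Appendix~\ref{sec:holo} compares the results with the max-entanglement wedge.

\subsection{Notation and conventions}
Vectors need not be normalized. For a vector $\phi$ and a subsystem $X$ we write $\phi_X=\tr_{X^c}\kb\phi\phi$.
We abbreviate $X\cup T$ to $XT$ and omit identity operators.
Schatten norms are written $\norm\cdot_p$, the fidelity is $F(\rho,\sigma)=\norm{\sqrt\rho\sqrt\sigma}_1$, and logarithms have base 2.

We use two standard facts.
If $\rho,\sigma\ge0$ and $Q$ projects onto the positive part of $\rho-\sigma$, the Powers--St{\o}rmer inequality gives
\begin{equation}\label{eq:helstrom}
\tr[(1-Q)\rho]+\tr[Q\sigma]=\tfrac12\bigl(\tr\rho+\tr\sigma-\norm{\rho-\sigma}_1\bigr)\le\tr[\sqrt\rho\sqrt\sigma]\le F(\rho,\sigma).
\end{equation}
If $u\in\cK_1\ot\cK$ and $v\in\cK_2\ot\cK$ with $\dim\cK_1\le\dim\cK_2$, Uhlmann's theorem says that the maximum of $\abs{\ip v{Ru}}$ over isometries $R\colon\cK_1\to\cK_2$ is $F(u_\cK,v_\cK)$. With \eqref{eq:helstrom} this gives
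\begin{equation}\label{eq:uhlmann}
\min_R\norm{Ru-v}^2\le\norm{u_\cK-v_\cK}_1.
\end{equation}
Optimizers that depend on the random tensors are always chosen measurably.

\section{Random tensor network states}\label{sec:rtn}
Let $V=V_b\sqcup V_\partial$ be a finite set and let $\HH=\bigotimes_{x\in V}\HH_x$, with finite-dimensional factors.
For $x\in V_b$ let $\psi_x\in\HH_x$ be independent standard complex Gaussian vectors.
For $S\subseteq V$ put
\[
W_S=\bigotimes_{x\in S\cap V_b}\bra{\psi_x},\qquad W=W_V.
\]
The random tensor network state with background state $\phi\in\HH$ is $W\phi$, and we write $\rho_A=(W\phi)_A$.
Mixed background states are included by adding a purifying boundary vertex.
We have $\EE\,W_S^\dagger W_S=1$.
By the singular value decomposition and the Cauchy--Schwarz inequality, every fixed operator $M$ therefore satisfies
\begin{equation}\label{eq:contract}
\EE\norm{W_SMW_S^\dagger}_1\le\norm M_1.
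\end{equation}
We do not normalize $W\phi$. Averaged errors and fidelities thus weight each choice of tensors by $\norm{W\phi}^2$, as they would if the tensors were measurement outcomes.

We fix $A\subseteq V_\partial$, put $\bar A=V_\partial\setminus A$, and let $C(A)=\{\Gamma:A\subseteq\Gamma\subseteq A\cup V_b\}$ be the set of cuts for $A$.

\subsection{One-shot entropies}
Let $V=X\sqcup T\sqcup Y$. Define
\[
\norm\phi_{T|X}=\min\bigl\{\sqrt{\tr\sigma}:\ \sigma\ge0\text{ on }X,\ \phi_{XT}\le\sigma\ot1_T\bigr\}.
\]
The conditional min-entropy is $H_{\min}(T|X)_\phi=-2\log\norm\phi_{T|X}$. We smooth over vectors:
\[
H^\eps_{\min}(T|X)_\phi=\max\bigl\{H_{\min}(T|X)_{\phi'}:\norm{\phi'-\phi}\le\eps\bigr\}.
\]
Since $(\phi+\eta)_{XT}\le(1+s)\phi_{XT}+(1+s^{-1})\eta_{XT}$ for all $s>0$, the function $\norm\cdot_{T|X}$ is a norm.
It is invariant under unitaries on $X$, on $T$, and on $Y$.
Taking a partial trace gives the data processing inequality
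\begin{equation}\label{eq:dpi}
\norm\phi_{T|X'}\le\norm\phi_{T|X}\qquad\text{for }X'\subseteq X.
\end{equation}

The unit ball of $\norm\cdot_{T|X}$ consists of the vectors $\sigma^{1/2}\zeta$ with $\tr\sigma\le1$ and $\zeta_{XT}\le1$.
The dual norm of $\eta$ is therefore $\max_\sigma F(\eta_{XT},\sigma\ot1_T)$.
The duality between min- and max-entropy \cite{KRS09} states that this maximum equals $\norm\eta_{T|Y}$. Hence
\begin{equation}\label{eq:dual}
\norm\cdot_{T|X}\quad\text{and}\quad\norm\cdot_{T|Y}\quad\text{are dual norms.}
\end{equation}

\subsection{Sequences of background states}
From now on $V$ is fixed, while the spaces $\HH_x$ and all vectors and operators depend arbitrarily on an index $n$, which we usually suppress.
We fix a free ultrafilter $\omega$ on $\mathbb N$ and take all limits in $n$ along $\omega$.
Let $\HH^\omega$ be the space of bounded sequences of vectors, modulo those whose norm tends to zero.
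It is a Hilbert space with inner product $\lim\ip{\phi_n}{\eta_n}$.
A statement below about finitely many vectors involves countably many limits, so it also holds along a suitable ordinary subsequence.

A sequence of unitaries on a subsystem $S$ acts on $\HH^\omega$.
We call a closed subspace \emph{$S$-invariant} if all such sequences preserve it.

\section{Comparing two nested cuts}\label{sec:nested}
For $V=X\sqcup T\sqcup Y$ with $T\ne\emptyset$, define
\begin{align*}
\cZ(T|X)&=\{\phi\in\HH^\omega:\lim H_{\min}^\eps(T|X)_\phi=+\infty\text{ for all }\eps>0\},\\
\cB(T|X)&=\{\phi\in\HH^\omega:\lim H_{\min}^\eps(T|X)_\phi>-\infty\text{ for all }\eps>0\}.
\end{align*}
These are the closures of the sets of vectors having a representative with $\lim\norm\phi_{T|X}=0$ and $\lim\norm\phi_{T|X}<\infty$, respectively.
They are closed subspaces, they are $X$-, $T$- and $Y$-invariant, and $\cZ(T|X)\subseteq\cB(T|X)$.

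\begin{dfn}
For $\Gamma\subsetneq\Delta\subseteq V$ and $T=\Delta\setminus\Gamma$, let
\[
[\Gamma\prec\Delta]=\cZ(T|\Gamma),\quad
[\Gamma\preceq\Delta]=\cB(T|\Gamma),\quad
[\Delta\prec\Gamma]=\cZ(T|\Delta^c),\quad
[\Delta\preceq\Gamma]=\cB(T|\Delta^c).
\]
\end{dfn}

One should read $\Gamma\prec\Delta$ as saying that $\Gamma$ has much less entropy than $\Delta$ throughout the wavefunction, and $\Gamma\preceq\Delta$ as saying that it has at most a bounded amount more.
We write $\rel$ for either relation.
The definitions are symmetric under complements: $[\Gamma\rel\Delta]=[\Gamma^c\rel\Delta^c]$.

\subsection{Order properties}
\begin{lem}\label{lem:perp}
$\cB(T|X)^\perp=\cZ(T|Y)$. Equivalently, $[\Gamma\preceq\Delta]^\perp=[\Delta\prec\Gamma]$ whenever one of $\Gamma$, $\Delta$ strictly contains the other.
\end{lem}
\begin{proof}
The two spaces are orthogonal by \eqref{eq:dual}.
Let $\eta\perp\cB(T|X)$ and $\delta>0$.
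For each $n$ let $\eta'$ be the point of the ball $\{\norm\cdot_{T|Y}\le\delta\}$ nearest to $\eta$, and let $\chi=\eta-\eta'$.
Then $\norm\chi\le\norm\eta$, and $\eta'$ maximizes $\re\ip\chi\cdot$ over the ball. By \eqref{eq:dual},
\[
\re\ip\chi\eta=\norm\chi^2+\delta\norm\chi_{T|X}.
\]
Thus $\norm\chi_{T|X}\le\norm\eta^2/\delta$, so $\chi\in\cB(T|X)$.
The left side then tends to zero, and so does $\norm\chi$.
Hence $\lim H^\eps_{\min}(T|Y)_\eta\ge-2\log\delta$ for all $\eps,\delta>0$.
\end{proof}

The next lemma expresses submodularity and transitivity. Its second part is a form of the chain rule for smooth min-entropy, which we prove with the smoothing operator of \cite{DR09}.

\begin{lem}\label{lem:order}
\begin{enumerate}
\item[(a)] If $\Gamma\not\subseteq\Delta$, then $[\Gamma\rel\Gamma\cap\Delta]\subseteq[\Gamma\cup\Delta\rel\Delta]$ and $[\Delta\rel\Gamma\cup\Delta]\subseteq[\Gamma\cap\Delta\rel\Gamma]$.
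\item[(b)] If $\Gamma_1,\Gamma_2,\Gamma_3$ is strictly increasing or strictly decreasing, then $[\Gamma_1\rel\Gamma_2]\cap[\Gamma_2\rel\Gamma_3]\subseteq[\Gamma_1\rel\Gamma_3]$.
\end{enumerate}
\end{lem}
\begin{proof}
Part (a) is \eqref{eq:dpi} with $T=\Gamma\setminus\Delta$.
For (b), by taking complements we may assume the chain is increasing.
Let $\phi$ lie in the intersection and let $\eps>0$.
Choose $\phi'$ and $\phi''$ within $\eps$ of $\phi$ such that
\[
\phi'_{\Gamma_2}\le a\,\sigma'\ot1,\qquad\phi''_{\Gamma_3}\le b\,\sigma''\ot1.
\]
Here $\sigma'$ and $\sigma''$ are density operators on $\Gamma_1$ and $\Gamma_2$. The numbers $a,b$ are bounded for $\preceq$ and tend to zero for $\prec$.
Put $\tau=\phi'_{\Gamma_2}$, $\nu=\eps^2\sigma''$ and $G=\tau^{1/2}(\tau+\nu)^{-1/2}$, with the inverse taken on the support.
Then $G$ is a contraction, $G\nu G^\dagger\le\tau$, and
\[
\norm{(1-G)\phi'}^2\le2\tr[(1-\re G)(\tau+\nu)]=2\tr[\tau+\nu]-2\tr[\tau^{1/2}(\tau+\nu)^{1/2}]\le2\eps^2.
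\]
So $\norm{G\phi''-\phi}\le5\eps$, while $(G\phi'')_{\Gamma_3}\le b\eps^{-2}\tau\ot1\le ab\eps^{-2}\sigma'\ot1$.
\end{proof}

\subsection{Commuting comparisons}
We need two commutation properties. The first is an elementary case of Raynaud's commutation theorem for ultraproducts \cite{Ray02}.

\begin{lem}\label{lem:local}
If $\cE$ is $S^c$-invariant and $\cF$ is $S$-invariant, then the projections onto $\cE$ and $\cF$ commute.
\end{lem}
\begin{proof}
Write $\phi\in\cF$ as $\chi+\chi'$ with $\chi\in\cE$ and $\chi'\perp\cE$.
Every sequence of unitaries $R$ on $S^c$ satisfies $\ip{\chi'}{R\chi}\to0$, so $F(\chi_S,\chi'_S)\to0$ by Uhlmann's theorem.
By \eqref{eq:helstrom} there are projections $Q$ on $S$ with $Q\chi=\chi$ and $Q\chi'=0$ in $\HH^\omega$.
Since $2Q-1$ is unitary, $\chi=Q\phi$ lies in $\cF$.
Thus the projection onto $\cE$ preserves $\cF$, which is equivalent to the claim.
\end{proof}

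The second property requires a formula for the comparison projections.
The \emph{dyadic projections} of $\sigma\ge0$ are its spectral projections $P_i$ for the intervals $[2^{-i},2^{1-i})$, $i\in\mathbb Z$.
We first show that a comparison can be checked one dyadic block at a time, with no loss in the number of blocks.

\begin{lem}\label{lem:blocks}
Let $P_i$ be the dyadic projections of an operator $\sigma\ge0$ on $X$. Suppose that $\chi=\sum_iP_i\chi$ and $\norm{(P_i\chi)_Y}_\infty\le c\,2^{-i}$ for all $i$.
Then for every vector $\eta$ and every $L>0$,
\begin{equation}\label{eq:blocks}
\abs{\ip\eta\chi}\le\sqrt{2c/L}\,\norm\eta+\sqrt{L\tr\sigma}\,\norm\chi\,\norm\eta_{T|Y}.
\end{equation}
For sequences with $\tr\sigma$ and $\norm\chi$ bounded, it follows that $\chi\in\cB(T|X)$ if $c$ is bounded, and $\chi\in\cZ(T|X)$ if $c\to0$.
\end{lem}
\begin{proof}
Let $\delta=\norm\eta_{T|Y}$ and choose a density operator $\theta$ on $Y$ with $\eta_{YT}\le\delta^2\theta\ot1$.
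Let $\Theta_i$ project onto the eigenvalues of $\theta$ greater than $L2^{-i}$.
Put $B=\sum_iP_i\ot\Theta_i$ and $B'=\sum_iP_i\ot(1-\Theta_i)$, so that $\ip\eta\chi=\ip\eta{B\chi}+\ip{B'\eta}\chi$.
Summing a geometric series for each eigenvalue of $\theta$ gives
\[
\norm{B\chi}^2\le c\sum_i2^{-i}\rank\Theta_i\le2c/L.
\]
The vector $\eta$ is supported on the support of $\theta$, where $B'\le L\,\sigma\ot\theta^{-1}$.
Moreover $\norm{(\theta^{-1/2}\eta)_X}_\infty=\norm{(\theta^{-1/2}\eta)_{YT}}_\infty\le\delta^2$.
Hence $\norm{B'\eta}^2\le L\delta^2\tr\sigma$, which proves \eqref{eq:blocks}.

If $c$ is bounded, take the limit in $n$ and then let $L\to\infty$ to get $\chi\perp\cZ(T|Y)$.
If $c\to0$, let $L\to0$ instead to get $\chi\perp\cB(T|Y)$.
Now apply Lemma~\ref{lem:perp}.
\end{proof}

\begin{lem}\label{lem:formula}
Let $\phi\in\HH^\omega$ and let $\sigma\ge\phi_X$ have bounded trace.
Let $P_i$ and $Q_j$ be the dyadic projections of $\sigma$ and $\phi_Y$, and for $\ell\in\mathbb Z$ put
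\[
\chi_\ell=\sum_{i\le j+\ell}P_iQ_j\phi\in\HH^\omega.
\]
Then $\chi_\ell$ converges to the projection of $\phi$ onto $\cB(T|X)$ as $\ell\to+\infty$, and to its projection onto $\cZ(T|X)$ as $\ell\to-\infty$.
\end{lem}
\begin{proof}
The limits $\chi_{\pm\infty}$ exist because the $\chi_\ell$ are bounded and have orthogonal increments.
Write $Q_{\ge k}=\sum_{j\ge k}Q_j$, and define $P_{>k}$ similarly. Then
\begin{align*}
(P_i\chi_\ell)_Y&\le Q_{\ge i-\ell}\,\phi_Y\,Q_{\ge i-\ell}\le2^{1+\ell}2^{-i},\\
(Q_j(\phi-\chi_\ell))_X&\le P_{>j+\ell}\,\sigma\,P_{>j+\ell}\le2^{-\ell}2^{-j}.
\end{align*}
By the first bound and Lemma~\ref{lem:blocks}, each $\chi_\ell$ lies in $\cB(T|X)$, and so does $\chi_{+\infty}$.
Using \eqref{eq:blocks} with $L=2^{\ell/2}$ and $\ell\to-\infty$ gives $\chi_{-\infty}\perp\cB(T|Y)$, so $\chi_{-\infty}\in\cZ(T|X)$.
In the same way the second bound gives $\phi-\chi_{+\infty}\in\cZ(T|Y)$ and $\phi-\chi_{-\infty}\in\cB(T|Y)$.
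The claim follows from Lemma~\ref{lem:perp}.
\end{proof}

\begin{lem}\label{lem:three}
Let $\Gamma_1,\Gamma_2,\Gamma_3$ be strictly increasing or strictly decreasing.
Then the projections onto $[\Gamma_1\preceq\Gamma_3]$ and $[\Gamma_1\prec\Gamma_3]$ preserve each of $[\Gamma_1\preceq\Gamma_2]$ and $[\Gamma_1\prec\Gamma_2]$.
\end{lem}
\begin{proof}
We may assume the chain is increasing.
By density it suffices to consider $\phi$ with $\phi_{\Gamma_2}\le c\,\sigma'\ot1$, where $\sigma'$ is a density operator on $\Gamma_1$ and $c$ is bounded or tends to zero, according to the case.
Apply Lemma~\ref{lem:formula} with $X=\Gamma_1$, $Y=\Gamma_3^c$ and $\sigma=\sigma'+\phi_X$.
We have $P_i\chi_\ell=Q_{\ge i-\ell}P_i\phi$, and $Q_{\ge i-\ell}$ acts within $\Gamma_2^c$. Therefore
\[
\norm{(P_i\chi_\ell)_{\Gamma_2^c}}_\infty\le\norm{(P_i\phi)_{\Gamma_2^c}}_\infty=\norm{P_i\phi_{\Gamma_2}P_i}_\infty\le2c\,2^{-i}.
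\]
By Lemma~\ref{lem:blocks} for the pair $\Gamma_1\subsetneq\Gamma_2$, every $\chi_\ell$ lies in the required subspace. So do the two limits.
\end{proof}

\section{Many competing cuts}\label{sec:many}
\begin{dfn}[Definite wedge]
For $\Gamma\in C(A)$ let
\[
\cI_\Gamma=\bigcap_{\Theta\in C(A),\ \Theta\subsetneq\Gamma}[\Gamma\prec\Theta],\qquad
\cJ_\Gamma=\bigcap_{\Theta\in C(A),\ \Theta\supsetneq\Gamma}[\Gamma\preceq\Theta],\qquad
\cE_\Gamma=\cI_\Gamma\cap\cJ_\Gamma.
\]
An empty intersection is $\HH^\omega$. A vector in $\cE_\Gamma$ is said to \emph{have wedge $\Gamma$}.
\end{dfn}

These are the conditions for a generalized minimal cut in \cite[Definition 4.6]{CLPWW22}, in asymptotic form, except that larger cuts are allowed to tie with $\Gamma$.

\begin{thm}[Wedge decomposition]\label{thm:wedge}
There is an orthogonal decomposition
\[
\HH^\omega=\bigoplus_{\Gamma\in C(A)}\cE_\Gamma.
\]
Moreover, $\cI_\Gamma\perp\cJ_\Delta$ whenever $\Gamma\not\subseteq\Delta$.
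\end{thm}

We write $\Pi_\Gamma$ for the projection onto $\cE_\Gamma$. For a unit vector $\phi$ we call $p(\Gamma)=\norm{\Pi_\Gamma\phi}^2$ its \emph{wedge law}.

\begin{proof}
For any $S\subseteq\Gamma\subseteq U\subseteq V$ define
\[
\cI^S_\Gamma=\bigcap_{S\subseteq\Theta\subsetneq\Gamma}[\Gamma\prec\Theta],\qquad
\cJ^U_\Gamma=\bigcap_{\Gamma\subsetneq\Theta\subseteq U}[\Gamma\preceq\Theta],\qquad
\cE_\Gamma^{S,U}=\cI_\Gamma^S\cap\cJ_\Gamma^U.
\]
We prove that
\begin{equation}\label{eq:interval}
\HH^\omega=\bigoplus_{S\subseteq\Gamma\subseteq U}\cE^{S,U}_\Gamma
\end{equation}
by induction on $\abs{U\setminus S}$. The case $S=U$ is trivial, and the theorem is the case $S=A$, $U=A\cup V_b$.
The first two steps below follow classical arguments on minimizers of submodular functions \cite{Top78}. The last two replace the classical step of choosing a minimizer.

\emph{Step 1: orthogonality.}
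If $\Gamma\not\subseteq\Delta$, then by Lemmas~\ref{lem:order}(a) and~\ref{lem:perp},
\begin{equation}\label{eq:orth}
\cI^S_\Gamma\subseteq[\Gamma\prec\Gamma\cap\Delta]\subseteq[\Gamma\cup\Delta\prec\Delta]\ \perp\ [\Delta\preceq\Gamma\cup\Delta]\supseteq\cJ_\Delta^U.
\end{equation}
Of two distinct sets, at least one is not contained in the other. So the summands in \eqref{eq:interval} are orthogonal. Let $\cE$ be their sum.

\emph{Step 2: gluing.}
We claim that
\begin{equation}\label{eq:glue}
\cI^S_\Gamma\cap\cI^\Gamma_\Delta\subseteq\cI^S_\Delta\quad(\Gamma\subseteq\Delta),\qquad\qquad
\cJ^U_\Gamma\cap\cJ^\Gamma_\Delta\subseteq\cJ^U_\Delta\quad(\Delta\subseteq\Gamma).
\end{equation}
For the first inclusion, let $v$ lie in the intersection and let $S\subseteq\Theta\subsetneq\Delta$. We must show $v\in[\Delta\prec\Theta]$.
This is given if $\Gamma\subseteq\Theta$.
Otherwise $v\in[\Gamma\prec\Gamma\cap\Theta]\subseteq[\Gamma\cup\Theta\prec\Theta]$.
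If $\Gamma\cup\Theta=\Delta$ we are done. If not, then $v\in[\Delta\prec\Gamma\cup\Theta]$ and Lemma~\ref{lem:order}(b) applies.
The second inclusion follows by the same argument for the complements, with $\preceq$ in place of $\prec$.

\emph{Step 3: a one-sided minimum suffices.}
We claim that
\begin{equation}\label{eq:onesided}
\cI_\Gamma^S\subseteq\cE\quad\text{if }\Gamma\ne S,\qquad\qquad\cJ_\Gamma^U\subseteq\cE\quad\text{if }\Gamma\ne U.
\end{equation}
Let $v\in\cI^S_\Gamma$ with $\Gamma\ne S$. By induction, $v=\sum_\Delta v_\Delta$ with $v_\Delta\in\cE_\Delta^{\Gamma,U}$.
The spaces $\cE^{\Gamma,U}_\Delta$ are $\Gamma$-invariant and $\cI_\Gamma^S$ is $\Gamma^c$-invariant.
Lemma~\ref{lem:local} gives $v_\Delta\in\cI^S_\Gamma$, and \eqref{eq:glue} then gives $v_\Delta\in\cE^{S,U}_\Delta$.

Likewise, decompose $v\in\cJ_\Gamma^U$ with $\Gamma\ne U$ along the spaces $\cE_\Delta^{S,\Gamma}$.
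These are $\Gamma^c$-invariant and $\cJ^U_\Gamma$ is $\Gamma$-invariant. So the components remain in $\cJ^U_\Gamma$, and they lie in $\cE_\Delta^{S,U}$ by \eqref{eq:glue}.

\emph{Step 4: completeness.}
Let $v\perp\cE$, and let $S\subsetneq\Theta\subsetneq U$.
In the decomposition for the pair $(S,\Theta)$, every summand except $\cE_S^{S,\Theta}$ lies in $\cE$ by \eqref{eq:onesided}.
Hence $v\in\cE^{S,\Theta}_S\subseteq[S\preceq\Theta]$.
The decomposition for $(\Theta,U)$ shows in the same way that $v\in\cE_U^{\Theta,U}\subseteq[U\prec\Theta]$.

Now use Lemma~\ref{lem:perp} to write $v=v_0+v_1$ with $v_0\in[S\preceq U]$ and $v_1\in[U\prec S]$.
By Lemma~\ref{lem:three}, $v_0\in[S\preceq\Theta]$ and $v_1\in[U\prec\Theta]$ for every intermediate $\Theta$.
Thus $v_0\in\cE_S^{S,U}$ and $v_1\in\cE_U^{S,U}$. So $v\in\cE$, and $v=0$.
\end{proof}

\begin{rmk}
The projections can be computed recursively.
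For $S\subsetneq\Gamma\subsetneq U$, Lemma~\ref{lem:local} shows that the projection onto $\cE^{S,U}_\Gamma$ is the product of those onto $\cE_\Gamma^{S,\Gamma}$ and $\cE_\Gamma^{\Gamma,U}$.
After these components are removed, the remainder is split between $S$ and $U$ by Lemma~\ref{lem:formula}.

The $\Pi_\Gamma$ act on $\HH^\omega$, and we do not claim that one sequence of operators represents them on all states at once.
They are so represented on each finite-dimensional subspace, as in the proof of Theorem~\ref{thm:links}.
\end{rmk}

\section{Recovery isometries}\label{sec:recovery}
\subsection{Measuring and recovering the wedge}
Both recovery and its converse rest on the following estimate.

\begin{lem}\label{lem:expand}
Let $S\subseteq V_b$, let $Z\subseteq V$ be disjoint from $S$, and let $M$ be a contraction on $Z$ depending on $(\psi_x)_{x\in S}$.
Then $\EE[W_S^\dagger MW_S]=\sum_{T\subseteq S}G_T$, where $G_T$ acts on $ZT$ and $G_\emptyset=\EE M$.
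If $\phi'_{ZT}\le\sigma\ot1_T$, then for every vector $\phi$,
\begin{equation}\label{eq:expand}
\norm{G_T\phi}\le2^{\abs T}\norm{\phi-\phi'}+\bigl(\EE\tr[M^\dagger M\sigma]\bigr)^{1/2}.
\end{equation}
\end{lem}
\begin{proof}
Let $h_T=\bigotimes_{x\in T}(\kb{\psi_x}{\psi_x}-1)$ and $G_T=\EE[h_T\ot M]$. The expansion follows from $W_S^\dagger W_S=\sum_Th_T$.
Expanding $h_T$ writes $G_T$ as a signed sum of the $2^{\abs T}$ operators $\EE[W_{T'}^\dagger MW_{T'}]$ with $T'\subseteq T$.
Each is a contraction by Cauchy--Schwarz, so $\norm{G_T}_\infty\le2^{\abs T}$.

For independent standard complex Gaussians $g_a$, the variables $g_a\bar g_b-\delta_{ab}$ are orthonormal. Hence so are the matrix entries $h_T^{ab}$ of $h_T$.
Bessel's inequality gives
\[
\tr_T[G_T^\dagger G_T]=\sum_{a,b}\EE[h_T^{ab}M]^\dagger\,\EE[h_T^{ab}M]\le\EE[M^\dagger M].
\]
Therefore $\norm{G_T\phi'}^2\le\tr[G_T^\dagger G_T(\sigma\ot1_T)]\le\EE\tr[M^\dagger M\sigma]$.
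\end{proof}

For sequences of random operators, we write $\approx$ if the expected trace norm of the difference tends to zero.
For random vectors, $\approx$ means that the expected squared norm of the difference tends to zero.
In the next decoupling statement only one of the two vectors needs to satisfy an entropy condition. This is what controls the interference between different wedges.

\begin{prop}\label{prop:decouple}
If $\phi\in\cI_\Gamma$ and $\eta\in\HH^\omega$, then
\begin{align}
\tr_A\kb{W_\Gamma\phi}{W_\Gamma\eta}&\approx\tr_\Gamma\kb\phi\eta,\label{eq:dec1}\\
\tr_A\kb{W\phi}{W\eta}&\approx\tr_\Gamma\kb{W_{\Gamma^c}\phi}{W_{\Gamma^c}\eta}.\label{eq:dec2}
\end{align}
If $\phi\in\cE_\Gamma$ and $\eta\in\cE_\Delta$ with $\Gamma\ne\Delta$, then $\tr_A\kb{W\phi}{W\eta}\approx0$.
\end{prop}
\begin{proof}
For each value of the tensors, choose a unitary $M$ on $\Gamma^c$ attaining the trace norm of the difference in \eqref{eq:dec1}.
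By Lemma~\ref{lem:expand} with $S=\Gamma\setminus A$ and $Z=\Gamma^c$, the expected trace norm equals $\sum_{T\ne\emptyset}\ip\eta{G_T\phi}$.
The hypothesis says that $\phi\in\cZ(T|\Gamma^c)$ for each of these $T$.
So \eqref{eq:expand} gives $\lim\norm{G_T\phi}\le2^{\abs T}\eps$ for all $\eps>0$, which proves \eqref{eq:dec1}.
The remaining tensors are independent of those in $\Gamma$, so \eqref{eq:dec2} follows from \eqref{eq:contract}.

For the last claim we may take adjoints and assume $\Gamma\not\subseteq\Delta$. Then $\eta\perp\cI_\Gamma$ by Theorem~\ref{thm:wedge}.
Since $\cI_\Gamma$ is $\Gamma^c$-invariant, $\norm{\tr_\Gamma\kb\phi\eta}_1\to0$. Now use \eqref{eq:dec1} and \eqref{eq:contract}.
\end{proof}

\begin{thm}[Recovery of the wedge]\label{thm:recovery}
For any finite family $\phi_1,\dots,\phi_k\in\HH^\omega$ there are isometries $V_A\colon\HH_A\to\bigoplus_{\Gamma\in C(A)}\HH_\Gamma$, depending on the tensors, such that for every $a$,
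\[
V_AW\phi_a\approx\bigoplus_{\Gamma\in C(A)}W_{\Gamma^c}\Pi_\Gamma\phi_a.
\]
\end{thm}
\begin{proof}
Expand $\phi_a$ and $\phi_b$ by Theorem~\ref{thm:wedge} and apply Proposition~\ref{prop:decouple} to each pair of components. This gives
\[
\tr_A\kb{W\phi_a}{W\phi_b}\approx\sum_\Gamma\tr_\Gamma\kb{W_{\Gamma^c}\Pi_\Gamma\phi_a}{W_{\Gamma^c}\Pi_\Gamma\phi_b}.
\]
So the vectors $\sum_aW\phi_a\ot\ket a$ and $\sum_a\bigl(\bigoplus_\Gamma W_{\Gamma^c}\Pi_\Gamma\phi_a\bigr)\ot\ket a$ have asymptotically equal reduced states on $\HH_{\bar A}\ot\mathbb C^k$.
Apply \eqref{eq:uhlmann}.
\end{proof}

The basic geometric properties of entanglement wedges now hold as operator identities. We indicate the boundary region by a superscript.

\begin{cor}
Let $A,B\subseteq V_\partial$.
If $A\subseteq B$, then $\Pi^A_\Gamma\Pi^B_\Delta=0$ unless $\Gamma\subseteq\Delta$.
If $A\cap B=\emptyset$, then $\Pi^A_\Gamma$ and $\Pi^B_\Delta$ commute, and their product vanishes unless $\Gamma\cap\Delta=\emptyset$.
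\end{cor}
\begin{proof}
If $A\subseteq B$, then $\Gamma\cap\Delta\in C(A)$ and $\Gamma\cup\Delta\in C(B)$, so the argument in \eqref{eq:orth} applies.

Let $A\cap B=\emptyset$. If $T=\Gamma\cap\Delta$ is nonempty, then $\cE^A_\Gamma\subseteq\cZ(T|\Gamma^c)\subseteq\cZ(T|\Delta\setminus T)$, and this is orthogonal to $\cZ(T|\Delta^c)\supseteq\cE^B_\Delta$.
For commutation, apply Theorem~\ref{thm:recovery} to a finite family together with its images under $\Pi_\Gamma^A$.
If $1_\Gamma$ projects onto the summand $\HH_\Gamma$, the contraction $Q_A=V_A^\dagger1_\Gamma V_A$ satisfies $Q_AW\eta\approx W\Pi_\Gamma^A\eta$ on the family.
Construct $Q_A$ for $\{\phi,\Pi^B_\Delta\phi\}$, and similarly $Q_B$ for $\{\phi,\Pi^A_\Gamma\phi\}$. Then
\[
W\Pi^A_\Gamma\Pi^B_\Delta\phi\approx Q_AQ_BW\phi=Q_BQ_AW\phi\approx W\Pi^B_\Delta\Pi^A_\Gamma\phi,
\]
and $\EE\,W^\dagger W=1$ finishes the proof.
\end{proof}

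\subsection{The reconstructible region}
To test whether a bulk vertex $x$ is reconstructible, we attach a \emph{probe} to it.
That is, we replace $\HH_x$ by $\HH_x\ot\mathbb C^2$, draw $\psi_x$ from the larger space, and use the background states $\phi\ot\ket a$ for $a\in\{0,1\}$.
Tensoring with $\ket a$ does not increase any of the norms $\norm\cdot_{T|X}$, so it preserves every comparison. In particular,
\begin{equation}\label{eq:probe}
\Pi_\Gamma(\phi\ot\ket a)=(\Pi_\Gamma\phi)\ot\ket a.
\end{equation}
Let $\rho^{ab}=\tr_{\bar A}\kb{W(\phi\ot a)}{W(\phi\ot b)}$.
A \emph{decoder} is a channel $\cR$ from $A$ to a qubit, which may depend on the tensors. Its entanglement fidelity is
\[
f(\cR,\phi)=\frac14\sum_{a,b}\EE\,\bra a\cR(\rho^{ab})\ket b.
\]

\begin{thm}\label{thm:probe}
Let $\phi$ be a sequence of unit vectors with wedge law $p$, and let $x\in V_b$. The following are equivalent.
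\begin{enumerate}
\item[(a)] Every cut $\Gamma$ with $p(\Gamma)>0$ contains $x$.
\item[(b)] There are decoders for the probe at $x$ with $f(\cR,\phi)\to1$.
\item[(c)] There are operators $0\le Q\le1$ on $A$, depending on the tensors, with $\EE\tr[(1-Q)\rho^{00}+Q\rho^{11}]\to0$.
\end{enumerate}
\end{thm}
\begin{proof}
Assume (a), and apply Theorem~\ref{thm:recovery} to $\phi\ot\ket0$ and $\phi\ot\ket1$.
The decoder applies $V_A$, measures $\Gamma$, and outputs the probe if $x\in\Gamma$ and a fixed state otherwise. By \eqref{eq:probe} this gives (b).
Measuring the output of a decoder in the standard basis shows that (b) implies (c).

Assume (c). Monotonicity of the fidelity under measurement and Cauchy--Schwarz give $\EE F(\rho^{00},\rho^{11})\to0$.
Given the tensors away from $x$, the operators $\rho^{00}$ and $\rho^{11}$ are independent copies of the state $\rho_A$ of the network without the probe.
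Writing $\EE_x$ for the average over $\psi_x$, we obtain
\begin{equation}\label{eq:sensitive}
\EE\norm{\EE_x\sqrt{\rho_A}}_2^2=\EE\tr\bigl[\sqrt{\rho^{00}}\sqrt{\rho^{11}}\bigr]\to0.
\end{equation}

We now work without the probe. Fix a cut $\Gamma$ with $x\notin\Gamma$, put $\eta=\Pi_\Gamma\phi$, and let $\eps>0$.
Since $\eta\in\cJ_\Gamma$, for each $T\subseteq V_b\setminus\Gamma$ there is a vector $\eta^T$ within $\eps$ of $\eta$ with $\eta^T_{\Gamma T}\le\sigma\ot1_T$ and $\tr\sigma$ bounded.
For $T=\emptyset$ take $\eta^T=\eta$. By adding these operators we may use one $\sigma$ for all $T$.

Since $\eta\in\cI_\Gamma$, \eqref{eq:dec1} and \eqref{eq:uhlmann} give an isometry $R\colon\HH_A\to\HH_\Gamma$, depending only on the tensors in $\Gamma$, with $RW_\Gamma\eta\approx\eta$.
The operator $\sigma'=R^\dagger\sigma R$ does not depend on $\psi_x$, so \eqref{eq:sensitive} implies $\EE\tr[\sqrt{\rho_A}\sqrt{\sigma'}]\to0$.
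By \eqref{eq:helstrom} there is a projection $P$ on $A$, depending on all tensors, with
\[
PW\phi\approx W\phi,\qquad\EE\tr[P\sigma']\to0.
\]
Let $M=RPR^\dagger$. This is a projection on $\Gamma$ with $\EE\tr[M\sigma]\to0$, and
\[
p(\Gamma)=\lim\EE\ip{W\eta}{W\phi}=\lim\EE\ip{RW\eta}{MRW\phi}=\lim\EE\ip{W_{\Gamma^c}^\dagger MW_{\Gamma^c}\eta}{RW_\Gamma\phi}.
\]
Condition on the tensors in $\Gamma$ and apply Lemma~\ref{lem:expand} with $S=V_b\setminus\Gamma$ and $Z=\Gamma$.
Since $\EE\norm{RW_\Gamma\phi}^2=1$, Cauchy--Schwarz and \eqref{eq:expand} give
\[
p(\Gamma)\le\lim\sum_T\bigl(\EE\norm{G_T\eta}^2\bigr)^{1/2}\le3^{\abs{V_b}}\eps.
\]
As $\eps$ was arbitrary, $p(\Gamma)=0$.
\end{proof}

The decoder in Theorem~\ref{thm:probe} may depend on $\phi$. The usual minimax argument removes this dependence.

\begin{cor}\label{cor:code}
Let $\cC\subseteq\HH$ be a sequence of nonzero subspaces of arbitrary dimension, and let $x\in V_b$.
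There are decoders with $\min_{\phi\in\cC,\,\norm\phi=1}f(\cR,\phi)\to1$ if and only if condition (a) holds for every sequence of unit vectors in $\cC\ot\HH_{\mathrm{ref}}$.
Here $\HH_{\mathrm{ref}}\cong\cC$ is a reference system included in $\bar A$.
\end{cor}
\begin{proof}
For fixed $n$, the fidelity extends to mixed states $\tau$ on $\cC$, and it equals the fidelity for a purification of $\tau$.
It is affine in $\cR$, and it is affine and continuous in $\tau$, which ranges over a compact convex set.
So $\sup_\cR\min_\tau f=\min_\tau\sup_\cR f$. The minimum on the left is attained at a pure state. Apply Theorem~\ref{thm:probe} to the right side.
\end{proof}

\section{Link states with unbounded spectral variation}\label{sec:links}
\subsection{Ties and complementary recovery}
Let $\cE^*_\Gamma\subseteq\cE_\Gamma$ be the intersection of the spaces $[\Gamma\prec\Theta]$ over all cuts $\Theta$ that strictly contain $\Gamma$ or are strictly contained in it. Put $\cE^*=\bigoplus_\Gamma\cE^*_\Gamma$.
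By the symmetry under complements, a vector in $\cE^*_\Gamma$ has wedge $\Gamma$ for $A$ and wedge $\Gamma^c$ for $\bar A$.

Membership in $\cE^*$ follows from a condition on pairs of cuts.
For $\Gamma\subsetneq\Delta$, the modular Hamiltonians $K_\Gamma=-\log\phi_\Gamma$ and $K_{\Delta^c}=-\log\phi_{\Delta^c}$ act on disjoint systems. They therefore have a joint distribution in the state $\phi$.

\begin{prop}\label{prop:untied}
Let $\phi$ be a sequence of unit vectors. Suppose that
\begin{equation}\label{eq:untied}
\Pr\bigl(\abs{K_\Gamma-K_{\Delta^c}}\le L\bigr)\to0
\end{equation}
for all cuts $\Gamma\subsetneq\Delta$ and every fixed $L$. Then $\phi\in\cE^*$.
\end{prop}
\begin{proof}
Let $\mathcal T_{\Gamma,\Delta}=[\Gamma\preceq\Delta]\cap[\Delta\preceq\Gamma]$. This is the orthogonal complement of $[\Gamma\prec\Delta]$ in $[\Gamma\preceq\Delta]$.
By Lemma~\ref{lem:formula} with $\sigma=\phi_\Gamma$, the projection of $\phi$ onto it is $\lim_{\ell\to\infty}(\chi_\ell-\chi_{-\ell})$.
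This vanishes by \eqref{eq:untied}.
It therefore suffices to show that every $v\in\cE_\Gamma$ with $v\perp\cE_\Gamma^*$ lies in $\sum_{\Delta\supsetneq\Gamma}\mathcal T_{\Gamma,\Delta}$.

Apply \eqref{eq:interval} with $S=\bar A$ and $U=\Gamma^c$, and take complements. This decomposes $\HH^\omega$ into the spaces
\[
\cF_\Delta=\bigcap_{\Gamma\subseteq\Theta\subsetneq\Delta}[\Delta\preceq\Theta]\ \cap\bigcap_{\Theta\in C(A),\ \Theta\supsetneq\Delta}[\Delta\prec\Theta],\qquad\Gamma\sub\Delta\in C(A),
\]
where $\Delta=\Gamma$ is allowed. Let $v=\sum_\Delta v_\Delta$ accordingly.
The space $\cF_\Gamma$ is $\Gamma$-invariant, so Lemma~\ref{lem:local} gives $v_\Gamma\in\cF_\Gamma\cap\cI_\Gamma=\cE^*_\Gamma$. Hence $\norm{v_\Gamma}^2=\ip v{v_\Gamma}=0$.

For $\Delta\ne\Gamma$, let $P$ project onto $[\Delta\prec\Gamma]$. Then $P$ preserves each subspace in the definition of $\cF_\Delta$.
This follows from Lemma~\ref{lem:local} if $\Theta\supsetneq\Delta$, from Lemma~\ref{lem:three} if $\Gamma\subsetneq\Theta\subsetneq\Delta$, and from $[\Delta\prec\Gamma]\subseteq[\Delta\preceq\Gamma]$ if $\Theta=\Gamma$.
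So $P$ commutes with the projection onto $\cF_\Delta$.
Since $v\in[\Gamma\preceq\Delta]$, we have $Pv=0$, and hence $Pv_\Delta=0$. Thus $v_\Delta\in\mathcal T_{\Gamma,\Delta}$.
\end{proof}

We regard $\bigoplus_\Gamma\HH_\Gamma\ot\HH_{\Gamma^c}$ as the diagonal subspace of $(\bigoplus_\Gamma\HH_\Gamma)\ot(\bigoplus_\Gamma\HH_{\Gamma^c})$.

\begin{thm}[Complementary recovery]\label{thm:complementary}
For any $\phi_1,\dots,\phi_k\in\cE^*$ there are isometries $V_A\colon\HH_A\to\bigoplus_\Gamma\HH_\Gamma$ and $V_{\bar A}\colon\HH_{\bar A}\to\bigoplus_\Gamma\HH_{\Gamma^c}$, depending on the tensors, such that for every $a$,
\[
(V_A\ot V_{\bar A})W\phi_a\approx\bigoplus_\Gamma\Pi_\Gamma\phi_a.
\]
\end{thm}
\begin{proof}
Put $\phi^\Gamma_a=\Pi_\Gamma\phi_a$ and apply Theorem~\ref{thm:recovery} to the family of all $\phi_a^\Gamma$.
Then $V_AW\phi_a^\Gamma\approx W_{\Gamma^c}\phi_a^\Gamma$, placed in the summand labeled $\Gamma$.
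Each $\phi_a^\Gamma$ has wedge $\Gamma^c$ for $\bar A$, so Proposition~\ref{prop:decouple} for $\bar A$ gives
\[
\tr_{\bar A}\kb{W_{\Gamma^c}\phi^\Gamma_a}{W_{\Gamma^c}\phi^\Gamma_b}\approx\tr_{\Gamma^c}\kb{\phi_a^\Gamma}{\phi_b^\Gamma},
\qquad
\tr_{\bar A}\kb{W\phi_a^\Gamma}{W\phi_b^\Delta}\approx0\quad(\Gamma\ne\Delta).
\]
Together these relations show that
\[
\tr_{\bar A}\kb{V_AW\phi_a}{V_AW\phi_b}\approx\bigoplus_\Gamma\tr_{\Gamma^c}\kb{\phi_a^\Gamma}{\phi_b^\Gamma}.
\]
Now apply \eqref{eq:uhlmann} to $\sum_aV_AW\phi_a\ot\ket a$ and $\sum_a\bigl(\bigoplus_\Gamma\phi_a^\Gamma\bigr)\ot\ket a$, with the isometry acting on $\bar A$.
\end{proof}

\begin{cor}\label{cor:erasure}
Let $\phi\in\cE^*$ be a sequence of unit vectors with wedge law $p$, and put $\tau^\Gamma=(\Pi_\Gamma\phi)_\Gamma$.
\begin{enumerate}
\item[(a)] $V_A\rho_AV_A^\dagger\approx\bigoplus_\Gamma\tau^\Gamma$ for suitable isometries $V_A$. In particular, $\EE\norm{\spec\rho_A-\spec\bigoplus_\Gamma\tau^\Gamma}_1\to0$, where spectra are ordered and padded with zeros.
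\item[(b)] Attach a probe to every bulk vertex. After a suitable isometry on $A$, the map from probe states $\kappa$ to states on $A$ has vanishing expected diamond distance from
\[
\kappa\longmapsto\bigoplus_\Gamma\tau^\Gamma\ot\tr_{V_b\setminus\Gamma}\kappa.
\]
\item[(c)] Let $\rho'_A$ be obtained by independently resampling the tensors in $S\subseteq V_b$. Then
\[
\EE F(\rho_A,\rho_A')\to\sum_{\Gamma\cap S=\emptyset}p(\Gamma).
\]
\end{enumerate}
\end{cor}
\begin{proof}
For (a), take a partial trace in Theorem~\ref{thm:complementary}. The $\ell_1$ distance between ordered spectra is at most the trace norm of the difference.
For (b), apply the theorem to the vectors $\phi\ot\ket s$ with $s\in\{0,1\}^{V_b}$. These lie in $\cE^*$ and satisfy \eqref{eq:probe}, and the input dimension is fixed.
For (c), take $s=0$ and $s$ equal to the indicator of $S$. The two resulting states on $A$ have the joint law of $(\rho_A,\rho_A')$.
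Their images in (b) agree in the summands with $\Gamma\cap S=\emptyset$ and are orthogonal in the others. The claim follows by continuity of the fidelity.
\end{proof}

By inclusion--exclusion, part (c) determines $p$ from boundary quantities alone.

\subsection{Arbitrary bulk states}
A link state $\phi_e=\sum_i\sqrt{\lambda_{e,i}}\ket{ii}$ of unit norm defines a random variable $w_e$, equal to $-\log\lambda_{e,i}$ with probability $\lambda_{e,i}$.
We call the link \emph{$q$-spread} if $w_e$ lies in each interval of length one with probability at most $q$.
For example, if the nonzero Schmidt coefficients of $\phi_0$ are not all equal, then $\phi_0^{\ot n}$ is $O(n^{-1/2})$-spread by the Berry--Esseen theorem.

Following \cite[Appendix B]{CLPWW22}, we model bulk matter by background states $\beta\ot\bigotimes_e\phi_e$, where $\beta$ is a vector on additional tensor factors at the vertices.
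The next theorem is about a single network.

\begin{thm}\label{thm:links}
For all $m,k\in\mathbb N$ and $\eps,K>0$ there is a $q>0$ with the following property.
Consider a connected graph with $m$ bulk vertices, a nonempty boundary, and $q$-spread links, and let $A\subseteq V_\partial$.
Let $\cC$ consist of the vectors $\beta\ot\bigotimes_e\phi_e$, with $\beta$ in an arbitrary $k$-dimensional space of bulk states.
Then there are mutually orthogonal projections $\Pi_\Gamma$ on $\HH$, indexed by $C(A)$ and summing to the identity, such that:
\begin{enumerate}
\item[(a)] For every unit vector $\phi\in\cC$ and all cuts $\Gamma$, $\Theta$,
\[
H^\eps_{\min}(\Gamma\setminus\Theta|\Gamma^c)_{\Pi_\Gamma\phi}\ge K\ \text{ if }\Theta\subsetneq\Gamma,\qquad
H^\eps_{\min}(\Theta\setminus\Gamma|\Gamma)_{\Pi_\Gamma\phi}\ge K\ \text{ if }\Theta\supsetneq\Gamma.
\]
\item[(b)] With the minimum taken over isometries as in Theorem~\ref{thm:complementary},
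\[
\EE\min_{V_A,V_{\bar A}}\ \max_{\phi\in\cC,\ \norm\phi=1}\ \norm[\Big]{(V_A\ot V_{\bar A})W\phi-\bigoplus_\Gamma\Pi_\Gamma\phi}^2\le\eps.
\]
\end{enumerate}
\end{thm}
\begin{proof}
Suppose not, and choose a counterexample for each $q=1/n$.
After merging the boundary into two vertices $A$ and $\bar A$, possibly with one-dimensional Hilbert spaces, all counterexamples have the same vertex set.
Orthonormal bases of the spaces $\cC$ span a $k$-dimensional subspace $\cC^\omega\subseteq\HH^\omega$.

We first show that $\cC^\omega\subseteq\cE^*$.
Let $\phi\in\cC$ be a unit vector and let $\Gamma\subsetneq\Delta$ be cuts.
By connectedness, some edge $e$ joins $\Delta\setminus\Gamma$ to $\Gamma$ or to $\Delta^c$.
Since $\phi_e$ is a tensor factor of $\phi$, the variable $K_\Gamma-K_{\Delta^c}$ is the sum of $\pm w_e$ and an independent variable.
The probability in \eqref{eq:untied} is therefore at most $(2L+1)/n$, and Proposition~\ref{prop:untied} applies.

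Next we represent the projections of Theorem~\ref{thm:wedge} on $\cC^\omega$.
Choose an orthonormal basis of each space $\Pi_\Gamma\cC^\omega$.
The union of these bases is a finite orthonormal set. By Gram--Schmidt, it has representatives that are exactly orthonormal for $\omega$-almost all $n$.
Let $\Pi_{\Gamma,n}$ project onto the span of the representatives belonging to $\Gamma$, and add the remaining orthogonal complement to the range of $\Pi_{A,n}$.
Then $(\Pi_{\Gamma,n}\phi_n)_n$ represents $\Pi_\Gamma\phi$ for every $\phi\in\cC^\omega$.

Theorem~\ref{thm:complementary}, applied to the basis of $\cC^\omega$, gives (b) for $\omega$-almost all $n$, since the maximum in (b) is at most the sum over an orthonormal basis.
If (a) failed for $\omega$-almost all $n$, it would do so for one fixed pair of cuts. The violating unit vectors would then define $\phi\in\cC^\omega$ with $\Pi_\Gamma\phi\notin\cE^*_\Gamma$, which is impossible.
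So (a) and (b) both hold for some $n$, a contradiction.
\end{proof}

Some hypothesis on the links is needed.
For one bulk vertex joined to $A$ and to $\bar A$ by maximally entangled links of equal dimension, the two cuts are tied and the background state is orthogonal to $\cE^*$.
This is the regime of the Marchenko--Pastur law and of the free products in \cite[Section 3]{CLPWW22}.
The results of Sections~\ref{sec:many} and~\ref{sec:recovery} still apply there.

\appendix
\section{Comparison with the max-entanglement wedge}\label{sec:holo}
In our notation, the max-entanglement wedge of \cite{AP21} is the largest cut $\Gamma$ with $\phi\in\cI_\Gamma$.
By Theorem~\ref{thm:wedge}, any such cut is contained in every $\Delta$ with $p(\Delta)>0$. It therefore lies in the region
\[
\bigcap_{p(\Delta)>0}\Delta,
\]
whose bulk vertices are exactly the reconstructible ones by Theorem~\ref{thm:probe}.
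Akers and Penington already observed that reconstruction outside the max-entanglement wedge can occur \cite[Section 7.3]{AP21}.
The following example shows how it arises from the wedge law.

Take $A=\{a\}$, $\bar A=\{\bar a\}$ and $V_b=\{x,y_1,y_2\}$.
Let $\phi_1$ consist of $n$ Bell pairs on each of the edges $ay_1$, $y_1x$ and $y_2\bar a$.
Let $\phi_2$ be the same state with $y_1$ and $y_2$ exchanged, and embed both into a common space by local isometries.
For such states the conditional min-entropies are differences of cut sizes, so $\phi_i$ has wedge $\{a,y_i,x\}$.
The superposition $\phi=(\phi_1+\phi_2)/\sqrt2$ thus has each of these two wedges with probability $\frac12$, and the probe at $x$ is recoverable.

In both branches, however, the cut $\{a\}$ has size $n$ and the cut $\{a,x\}$ has size $2n$.
Hence $\phi\in[\{a\}\prec\{a,x\}]$, and the max-entanglement wedge is $\{a\}$.
The vertex $x$ is reached through a different intermediate vertex in each branch, so no single cut certifies that it can be reconstructed.

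All results of this paper concern random tensor networks on a fixed number of vertices. We make no claim about the gravitational path integral.

\begin{thebibliography}{CLPWW22}
\bibitem[ADS17]{ADS17} A.~Almheiri, X.~Dong, and B.~Swingle. Linearity of holographic entanglement entropy. \emph{JHEP}, 2017(2):74.
\bibitem[ALPW24]{ALPW24} C.~Akers, A.~Levine, G.~Penington, and E.~Wildenhain. One-shot holography. \emph{SciPost Phys.}, 16:144, 2024.
\bibitem[AP21]{AP21} C.~Akers and G.~Penington. Leading order corrections to the quantum extremal surface prescription. \emph{JHEP}, 2021(4):62. arXiv:2008.03319.
\bibitem[AP22]{AP22} C.~Akers and G.~Penington. Quantum minimal surfaces from quantum error correction. \emph{SciPost Phys.}, 12:157, 2022.
\bibitem[CGB23]{CGB23} H.-C.~Cheng, L.~Gao, and M.~Berta. Quantum broadcast channel simulation via multipartite convex splitting. arXiv:2304.12056, 2023.
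\bibitem[CLPWW22]{CLPWW22} N.~Cheng, C.~Lancien, G.~Penington, M.~Walter, and F.~Witteveen. Random tensor networks with nontrivial links. arXiv:2206.10482, 2022.
\bibitem[Col26]{Col26} B.~Collins. The failure of simultaneous quantum typicality. arXiv:2609.25726, 2026.
\bibitem[CW23]{CW23} P.~Colomer and A.~Winter. Decoupling by local random unitaries without simultaneous smoothing, and applications to multi-user quantum information tasks. arXiv:2304.12114, 2023.
\bibitem[DHW16]{DHW16} X.~Dong, D.~Harlow, and A.~C.~Wall. Reconstruction of bulk operators within the entanglement wedge in gauge-gravity duality. \emph{Phys. Rev. Lett.}, 117:021601, 2016.
\bibitem[DKR24]{DKR24} X.~Dong, J.~Kudler-Flam, and P.~Rath. A modified cosmic brane proposal for holographic Renyi entropy. \emph{JHEP}, 2024(6):120.
\bibitem[DR09]{DR09} N.~Datta and R.~Renner. Smooth entropies and the quantum information spectrum. \emph{IEEE Trans. Inf. Theory}, 55:2807--2815, 2009.
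\bibitem[Har17]{Har17} D.~Harlow. The Ryu--Takayanagi formula from quantum error correction. \emph{Commun. Math. Phys.}, 354:865--912, 2017.
\bibitem[HNQ+16]{HNQ16} P.~Hayden, S.~Nezami, X.-L.~Qi, N.~Thomas, M.~Walter, and Z.~Yang. Holographic duality from random tensor networks. \emph{JHEP}, 2016(11):9.
\bibitem[JLMS16]{JLMS16} D.~L.~Jafferis, A.~Lewkowycz, J.~Maldacena, and S.~J.~Suh. Relative entropy equals bulk relative entropy. \emph{JHEP}, 2016(6):4.
\bibitem[KRS09]{KRS09} R.~K\"onig, R.~Renner, and C.~Schaffner. The operational meaning of min- and max-entropy. \emph{IEEE Trans. Inf. Theory}, 55:4337--4347, 2009.
\bibitem[MWW20]{MWW20} D.~Marolf, S.~Wang, and Z.~Wang. Probing phase transitions of holographic entanglement entropy with fixed area states. \emph{JHEP}, 2020(12):84.
\bibitem[PR24]{PR24} G.~Penington and P.~Rath. The diagonal approximation for holographic R\'enyi entropies. arXiv:2412.03670, 2024.
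\bibitem[QYY17]{QYY17} X.-L.~Qi, Z.~Yang, and Y.-Z.~You. Holographic coherent states from random tensor networks. \emph{JHEP}, 2017(8):60.
\bibitem[Ray02]{Ray02} Y.~Raynaud. On ultrapowers of non commutative $L_p$ spaces. \emph{J. Operator Theory}, 48:41--68, 2002.
\bibitem[SHRZ26]{SHRZ26} A.~Sahu, J.~van der Heijden, M.~Van Raamsdonk, and R.~Zibakhsh. Algebraic structure in holographic tensor networks. arXiv:2610.00478, 2026.
\bibitem[Top78]{Top78} D.~M.~Topkis. Minimizing a submodular function on a lattice. \emph{Oper. Res.}, 26:305--321, 1978.
\end{thebibliography}
\end{document}
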